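\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\zzgril}{\textsc{Zz-Gril}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Lim}{\mathsf{lim}\,}
\newcommand{\Colim}{\mathsf{colim}\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\z}{\mathbb{Z}}
\newcommand{\zz}{\mathbb{ZZ}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\rH}{\widetilde{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Quasi Zigzag Persistence of Noisy Videos:\\ A Percolation Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that quasi zigzag persistence recovers the topology of a continuous time-varying signal from raw frames, with no smoothing, although the noise does not tend to zero. Sample the signal in $N$ frames of $N^d$ pixels, and add i.i.d.\ noise with a continuous, strictly increasing distribution function. As $N\to\infty$, the generalized ranks of the data approach those of the signal plus a constant, almost surely, in erosion distance on every bounded range of gray levels. The associated landscapes approach each other as well. The constant is a quantile of the noise, fixed by the critical probability of site percolation on $\z^{d+1}$. We prove this in degrees $0$ and $d-1$, with components and holes, respectively, connected through pixel faces. For ordinary videos these are the only degrees. In every degree, we prove a deterministic stability theorem that tolerates arbitrarily large errors on sets with small connected components. For Lipschitz signals it gives error $O(\log N/N)$ when pixels are corrupted independently with a probability below a percolation threshold. The barcodes of individual frames have neither property.
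\end{abstract}

\section{Introduction}

Persistent homology treats a feature as significant if it survives over a long range of scales. Pixel noise defeats this rule. A large noisy image contains many pixels with extreme values, and they create long bars. The usual remedy is to smooth the image first, which requires a choice of filter and bandwidth.

Time-varying data offer a second test: a feature should also survive in time. Zigzag persistence~\cite{CdS} measures this at one scale. Dey and Samaga~\cite{DS} combine both tests in \emph{quasi zigzag persistence}, where the filtration is monotone in scale and zigzags in time through unions of consecutive frames. Their invariant \zzgril{} is a landscape built from generalized ranks~\cite{KM}. Flammer and H\"uper~\cite{FH} study a similar landscape. In the experiments of~\cite{DS}, on graph and point cloud sequences, \zzgril{} outperforms persistence computed frame by frame. This raises a basic question. \emph{Does persistence in both time and scale separate signal from noise, and what exactly does it recover?} Stability bounds in terms of the largest error in the data cannot answer this, since that error does not become small.

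We answer the question for sublevel filtrations of time-varying images. Let a continuous signal $f$ be sampled in $N$ frames of $N^d$ pixels, and let $p_c$ be the critical probability of site percolation on $\z^{d+1}$.
\begin{itemize}
\item \textbf{An exact limit} (Theorem~\ref{thm:limit}). Add i.i.d.\ noise with a continuous, strictly increasing distribution function $F$. Connect components (in degree $0$) and holes (in degree $d-1$) through pixel faces. On bounded ranges of levels, the generalized ranks of the raw data approach those of
\[
f+F^{-1}(p_c)\ \text{ in degree }0,\qquad f+F^{-1}(1-p_c)\ \text{ in degree }d-1 .
\]
In the limit, the noise only translates the levels. It does not create or shorten any feature, whatever its amplitude, and no moment assumption is needed.
\item \textbf{Stability under unbounded errors} (Theorem~\ref{thm:stab}, Corollary~\ref{cor:outliers}). In every degree, errors of any size are asymptotically harmless if the corrupted sites form connected sets of diameter $o(N)$. This allows a fixed positive fraction of randomly placed outliers.
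\end{itemize}
We do not obtain the exact limit in degrees $0<k<d-1$, which occur only for $d\ge3$. There we bound the limiting error by half the distance between two quantiles of the noise.

Consistent estimators of persistence are known when the data are first denoised, by kernel methods~\cite{BCKL,BMT} or by local robust statistics such as medians~\cite{Buchet}. Density-sensitive bifiltrations tolerate outliers, with a bound that depends on the outlier mass~\cite{BL}. The stability theory of generalized rank landscapes~\cite{GRIL,DS,FH,FMN} compares modules through interleaving and erosion distances, and the effect of pixel noise on barcodes has been studied experimentally~\cite{Turkes,Dagdelen}. We know of no earlier theorem identifying the limit of zigzag or generalized rank invariants of raw images under noise of fixed size.

The closest ideas come from statistics and image analysis. Hartigan~\cite{Hartigan} and Penrose~\cite{Penrose} used percolation to relate large single linkage clusters to level sets of a density. Percolation has also been used to detect objects in noise~\cite{AG,LW}. Our comparison of clusters in Section~\ref{sec:limitproof} follows this line of thought. Deleting small components and filling small holes is the grain filter of~\cite{CM}. In these works, one selects the large clusters explicitly. We show that generalized ranks make this selection on their own, in every homological degree.

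\section{Overview}\label{sec:overview}

Fix a coefficient field, a dimension $d\ge1$ and a degree $0\le k\le d-1$. Put $D=d+1$ and $[N]=\{1,\dots,N\}$. A \emph{pixel} is a point $x\in[N]^d$, and a \emph{site} is a pair $v=(x,i)\in[N]^D$, where $i$ is the frame. A \emph{video} is a real function on the sites. Distances and diameters use the maximum norm. Two sites are \emph{corner-adjacent} if their distance is $1$. They are \emph{face-adjacent} if, in addition, they differ in only one of their $D$ coordinates.

There are two standard ways to turn a set $A$ of pixels into a cubical complex $|A|$; see~\cite{Bleile}. With each we associate two adjacencies on sites.
\begin{itemize}
\item In the \emph{V-construction}, $|A|$ consists of the elementary cubes of $\z^d$, of all dimensions, whose vertices lie in $A$. The \emph{foreground} adjacency is face adjacency, and the \emph{background} adjacency is corner adjacency.
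\item In the \emph{T-construction}, $|A|$ is the union of the closed unit $d$-cubes centered at the pixels of $A$. The two adjacencies are exchanged.
\end{itemize}

Let $\zz$ be the set $\frac12\z$, ordered by placing each integer $i$ below $i\pm\frac12$. The quasi zigzag poset is $\zz\times\RR$. We call the two coordinates of a point its \emph{column} and its \emph{level}.

\begin{definition}[Module of a video]
For a video $Y$, let $K_i(r)=|\{x: Y(x,i)\le r\}|$ and $K_{i+1/2}(r)=K_i(r)\cup K_{i+1}(r)$. The module $M^Y$ assigns $\rH_k(K_j(r))$ to $(j,r)$ for $1\le j\le N$, with maps induced by inclusion. It is zero in all other columns.
\end{definition}

This is the union construction of~\cite{DS}, applied to sublevel sets. We use reduced homology, which matters only for $k=0$.

\begin{definition}[Band and generalized rank]
A \emph{band} is a subposet $I=\bigcup_j\{j\}\times I_j$, where $j$ runs over finitely many consecutive columns, each $I_j$ is a nonempty compact interval, and consecutive intervals intersect. The \emph{generalized rank}~\cite{KM} $\rk^M(I)$ is the rank of the canonical map $\Lim M|_I\to\Colim M|_I$.
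\end{definition}

Rectangles and the worms of~\cite{DS} are bands. If $I\subseteq J$, then $\rk^M(J)\le\rk^M(I)$. In particular, the rank is zero over any band that contains a point where $M$ vanishes.

The idea of our proofs is to view a sublevel set as one subset of space-time. Its zigzag module splits as a direct sum over the components of the set. It also splits over the components of the complement. A summand that vanishes in some frame contributes nothing to the generalized rank. Noise can therefore affect ranks over long time windows only through long connected sets, and percolation theory tells us at which levels these exist.

\section{\zzgril{} under Noise}\label{sec:results}

We place column $j$ at time $j/N$. The \emph{$\epsilon$-thickening} $I^\epsilon$ of a band $I$ consists of all $(j,r)$ with $|j-j'|\le\epsilon N$ and $|r-r'|\le\epsilon$ for some $(j',r')\in I$. It is again a band.

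\begin{definition}[Erosion distance]
For videos $Y,g$ and $0<R\le\infty$, let $d_R(Y,g)$ be the infimum of all $\epsilon\ge0$ such that
\[
\rk^{M^Y}(I^\epsilon)\le\rk^{M^g}(I)\quad\text{and}\quad \rk^{M^g}(I^\epsilon)\le\rk^{M^Y}(I)
\]
for every band $I$ whose levels lie in $[-R,R]$.
\end{definition}

\begin{definition}[\zzgril]
The \emph{worm} $W(\vp,\delta)$ with center $\vp=(j_0,r_0)\in\zz\times\RR$ consists of all $(j,r)$ for which $t=(j-j_0)/N$ and $y=r-r_0$ satisfy $\max\{|t|,|y|,|t+y|\}\le2\delta$. For $n\ge1$, put
\[
\lambda^Y(\vp,n)=\sup\{\delta\ge0:\rk^{M^Y}(W(\vp,\delta))\ge n\},\qquad \sup\emptyset=0 .
\]
\end{definition}

This is the worm of~\cite{GRIL}, swept out by a square moving along an antidiagonal segment. In~\cite{DS} only three of these squares are kept. Our rank inequalities cover that shape too. For landscapes we use the swept shape, because it satisfies $W(\vp,\delta)^\epsilon\subseteq W(\vp,\delta+\epsilon)$ and the three-square shape does not.

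\begin{proposition}\label{prop:landscape}
If the level of $\vp$ has absolute value at most $R-2$, then $|\lambda^Y(\vp,n)-\lambda^g(\vp,n)|\le d_R(Y,g)$ for all $n$.
\end{proposition}

The proof is in Appendix~\ref{app}. Each bound on $d_R$ below is thus a uniform bound on landscapes.

\subsection{The limit theorem}

Let $p_c$ and $p_c^*\le p_c$ be the critical probabilities of site percolation on $\z^D$ for face adjacency and corner adjacency. Both lie in $(0,1)$. We call $\theta$ the \emph{unique $\pi$-quantile} of a random variable $\xi$ if
\[
\PP(\xi\le\theta-\eta)<\pi<\PP(\xi\le\theta+\eta)\qquad\text{for all }\eta>0 .
\]
We allow the noise to enter in a way that depends on position and time. Additive noise is the case $\Phi(z,a)=f(z)+a$ below.

\begin{theorem}\label{thm:limit}
Let $\Phi\colon[0,1]^D\times\RR\to\RR$ be continuous and nondecreasing in its last variable, with $\Phi(z,a)\to\pm\infty$ as $a\to\pm\infty$. Let $\xi_v$ be independent copies of a real random variable $\xi$. Consider one of the following cases:
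\begin{enumerate}
\item the V-construction in degree $0$, with $\pi=p_c$;
\item the T-construction in degree $d-1$, with $\pi=1-p_c$.
\end{enumerate}
Suppose that $\xi$ has a unique $\pi$-quantile $\theta$. Put $Y_N(v)=\Phi(v/N,\xi_v)$ and $g_N(v)=\Phi(v/N,\theta)$. Then, for every finite $R$,
\[
d_R(Y_N,g_N)\longrightarrow0\quad\text{almost surely as }N\to\infty .
\]
\end{theorem}

\subsection{Stability under unbounded errors}

\begin{theorem}\label{thm:stab}
Let $Y,g$ be videos, let $a\ge0$, and let $m\ge1$ be an integer. Call a site \emph{low} if $Y<g-a$ there, and \emph{high} if $Y>g+a$. Suppose that every foreground-connected set of low sites and every background-connected set of high sites has diameter less than $m$. Let $\omega=\max\{|g(v)-g(w)|:\|v-w\|\le2m\}$. Then, for either construction and in every degree,
\[
d_\infty(Y,g)\le\max\Big\{a+\omega,\ \frac{2m+2}{N}\Big\}.
\]
\end{theorem}

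The values of $Y$ at the low and high sites do not enter this bound, and neither does their number. Write $p_{\rm fg},p_{\rm bg}\in\{p_c,p_c^*\}$ for the critical probabilities of the foreground and background adjacencies.

\begin{corollary}\label{cor:outliers}
Let $f\colon[0,1]^D\to\RR$ be continuous with modulus of continuity $\omega_f$, and let $g_N(v)=f(v/N)$. Fix $a\ge0$, $p<p_{\rm fg}$ and $q<p_{\rm bg}$. Suppose that the low sites of $Y_N$ lie in a random set containing each site independently with probability $p$, and likewise for the high sites with $q$. There is $C=C(d,p,q)$ such that, for $N\ge2$, with probability at least $1-N^{-2}$, in every degree,
\[
d_\infty(Y_N,g_N)\le a+\omega_f\Big(\frac{C\log N}{N}\Big)+\frac{C\log N}{N}.
\]
\end{corollary}

\section{Generalized Ranks and Clusters}\label{sec:clusters}

A \emph{window} is a box $\Omega=[N]^d\times\{s,\dots,u\}$ with $1\le s<u\le N$. For $A\subseteq\Omega$, let $|A|_i$ be the complex of its $i$th frame, and put $|A|_{i+1/2}=|A|_i\cup|A|_{i+1}$. Let $Z(A)$ be the zigzag module $j\mapsto\rH_k(|A|_j)$ on the columns $s\le j\le u$. Elements of its limit are called \emph{sections}. For $A\subseteq B\subseteq\Omega$, define
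\[
\rho(A,B)=\operatorname{rank}\big(\Lim Z(A)\to\Colim Z(B)\big).
\]
This map can be evaluated through any one column. Factoring it gives
\begin{equation}\label{eq:mono}
\rho(A,B)\le\rho(A',B')\qquad\text{if }A\subseteq A'\subseteq B'\subseteq B .
\end{equation}

\subsection{From bands to curves}

A \emph{curve} is a sequence of levels $c=(c_s,\dots,c_u)$. For $v=(x,i)$ we write $c(v)=c_i$, and we put $\{Y\le c\}=\{v\in\Omega:Y(v)\le c(v)\}$. For curves $b\le e$, let $\rho^Y(b,e)=\rho(\{Y\le b\},\{Y\le e\})$. Given $\gamma\ge0$ and an integer $\ell\ge1$, we write
\[
c\ll c'\qquad\text{if}\qquad c_i+\gamma\le c'_{i'}\ \text{ whenever }|i-i'|\le\ell .
\]

\begin{proposition}\label{prop:curves}
Suppose that for every window with $u-s\ge\ell$, and all curves $b\ll b'\le e'\ll e$ with values in $[-R-\gamma,R+\gamma]$,
\begin{equation}\label{eq:close}
\rho^Y(b,e)\le\rho^g(b',e')\quad\text{and}\quad\rho^g(b,e)\le\rho^Y(b',e').
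\end{equation}
Then $d_R(Y,g)\le\max\{\gamma,(\ell+2)/N\}$.
\end{proposition}

The proof, in Appendix~\ref{app}, uses the idea from~\cite{DKM,DS} of reading limits along the lower boundary of a region and colimits along its upper boundary.

\subsection{Two direct sum decompositions}

The \emph{foreground clusters} of $A\subseteq\Omega$ are the components of $A$ for the foreground adjacency. Its \emph{background clusters} are the components of $\Omega\setminus A$ for the background adjacency. A connected set is \emph{spanning} if it meets both frame $s$ and frame $u$.

\begin{proposition}\label{prop:split}
The inclusions induce the following isomorphisms.
\begin{enumerate}
\item $\bigoplus_C Z(C)\cong Z(A)$, where $C$ runs over the foreground clusters of $A$. This holds for $k\ge1$, and also for unreduced homology in degree $0$.
\item $Z(A)\cong\bigoplus_C Z(\Omega\setminus C)$, where $C$ runs over the background clusters of $A$.
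\end{enumerate}
In both cases, the summand of $C$ vanishes in each frame that $C$ misses.
\end{proposition}

\begin{proof}
For either construction, $|A|_j$ is the disjoint union of the complexes $|C|_j$ over the foreground clusters. This gives (1).

For (2), let $Q$ be the complex of a full frame. It is contractible, so $\rH_k(K)\cong H_{k+1}(Q,K)$ naturally in the subcomplex $K$. It suffices to show that the map of relative cellular chain complexes
\[
C_*(Q,|A|_j)\longrightarrow\bigoplus_C C_*(Q,|\Omega\setminus C|_j)
\]
is an isomorphism. This holds if every cell missing from $|A|_j$ is missing from $|\Omega\setminus C|_j$ for exactly one $C$.

Column $j$ involves one frame or two consecutive frames. In the T-construction, a cell is missing when all pixels incident to it lie outside $A$ in all of these frames. The corresponding sites form a box, so they lie in one background cluster. In the V-construction, a cell is missing when it has a vertex outside $A$ in each of these frames. All such sites are mutually corner-adjacent, so again they lie in one background cluster. In both cases that cluster is the unique $C$ required.

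Finally, in a frame that $C$ misses, the complex of $C$ is empty and that of $\Omega\setminus C$ is $Q$.
\end{proof}

For a fixed adjacency and $A\subseteq B\subseteq\Omega$, let $\nu(A,B)$ be the number of components of $B$ that contain a spanning component of $A$. The \emph{border} consists of the sites whose pixel has a coordinate equal to $1$ or $N$. Let $\nu^\circ(A,B)$ count only those components that also avoid the border. The next statement is a two-level form of known descriptions of zigzag persistence by connected components; compare~\cite{KM,DH}.

\begin{proposition}\label{prop:count}
Let $A\subseteq B\subseteq\Omega$.
\begin{enumerate}
\item For $k=0$, we have $\rho(A,B)=\max\{\nu(A,B)-1,0\}$, using the foreground adjacency.
\item For the T-construction and $k=d-1$, we have $\rho(A,B)=\nu^\circ(\Omega\setminus B,\Omega\setminus A)$, using face adjacency.
\end{enumerate}
\end{proposition}

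\begin{proof}
In a spanning connected set $C$, choose a path from frame $s$ to frame $u$. Give each step between consecutive frames the sign $+1$ or $-1$ according to its direction in time. Between any two consecutive frames, the signs add up to $1$. For $s<i<u$, each maximal stretch of the path within frame $i$ is entered once and left once. This gives the following rule.
\begin{quote}
$(*)$ Let $\varphi$ be constant on each component of the $i$th frame of $C$, and evaluate it on a step at the endpoint in frame $i$. Its signed sum over the steps between frames $i-1$ and $i$ equals its signed sum over the steps between frames $i$ and $i+1$.
\end{quote}

(1) First use unreduced homology. The colimit for $B$ has the foreground clusters of $B$ as a basis. A section supported on a cluster $C$ of $A$ has the same sum of coefficients in every frame. Its image in the colimit is this sum times the cluster of $B$ containing $C$. The sum is zero if $C$ is not spanning. If $C$ is spanning, apply $(*)$ with $\varphi(x)$ equal to the homology class of the pixel $x$. The signed sums then form a section whose sum of coefficients is $1$. Hence the unreduced rank is $\nu(A,B)$.

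If $\nu(A,B)\ge1$, such a section splits a constant summand off both unreduced zigzags, compatibly, with complements $Z(A)$ and $Z(B)$. So $\rho(A,B)=\nu(A,B)-1$. If $\nu(A,B)=0$, every section is a sum of sections supported on non-spanning clusters. Each of these is a reduced section that vanishes in some frame, so $\rho(A,B)=0$.

(2) An element of $\rH_{d-1}(K)\cong H_d(Q,K)$ is a function on the pixels outside $K$ that agrees on face-adjacent pixels and vanishes on border pixels. Inclusions of complexes induce restrictions of functions. So $\Lim Z(A)$ has as a basis the indicator functions of the background clusters of $A$ that avoid the border.

Decompose $\Colim Z(B)$ by Proposition~\ref{prop:split}(2). The indicator of a cluster $C'$ maps to the sum of the classes $[1_C]\in\Colim Z(\Omega\setminus C)$ over the background clusters $C\subseteq C'$ of $B$. If $C$ is not spanning, then $[1_C]=0$. If $C$ is spanning, signed summation along the path defines a linear form on each half-integer column of $Z(\Omega\setminus C)$. By $(*)$, these forms induce a linear form on the colimit, and its value on $[1_C]$ is $1$. Different clusters $C'$ involve different summands, and the formula follows.
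\end{proof}

\begin{proposition}\label{prop:moves}
In every degree, none of the following operations changes $\rho(A,B)$:
\begin{enumerate}
\item deleting from $A$ non-spanning foreground clusters of $A$;
\item deleting from $B$ foreground clusters of $B$ that are disjoint from $A$;
\item adding to $B$ non-spanning background clusters of $B$;
\item adding to $A$ background clusters of $A$ that are contained in $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k=0$, (1) and (2) follow from Proposition~\ref{prop:count}(1). For $k\ge1$, use Proposition~\ref{prop:split}(1). In (1), each section of a deleted summand vanishes in some frame, so it maps to zero in $\Colim Z(B)$. In (2), the new colimit injects into the old one.

By Proposition~\ref{prop:split}(2), adding background clusters projects the zigzag onto the summands of the remaining background clusters. In (3), evaluate a section in a frame missed by an added cluster $C$. This shows that its image has zero component in $\Colim Z(\Omega\setminus C)$, so the projection preserves the rank. In (4), the projection is split, so it is surjective on limits.
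\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

We need two known results on site percolation. For the first, see~\cite{Menshikov,AB}, and~\cite{AV} for general transitive graphs. The second is a standard consequence of the Grimmett--Marstrand theorem~\cite{GM}; see~\cite{PP}, and~\cite[Section 7.4]{Grimmett} for the bond version.

\begin{theorem}[Percolation estimates]\label{thm:perc}
Let $D\ge2$, and let each site of $\z^D$ be open independently with probability $p$.
\begin{enumerate}
\item For either adjacency and $p$ below its critical probability, there is $c>0$ such that, for all $m\ge1$, the open cluster of a given site has diameter at least $m$ with probability at most $e^{-cm}$.
\item For face adjacency and $p>p_c$, there is $c>0$ with the following property for all large $m$. Let $\Lambda$ be a cube of diameter $m$ or $3m$. With probability at least $1-e^{-cm}$, the set of open sites of $\Lambda$ has exactly one component of diameter at least $m$, and this component meets every face of $\Lambda$.
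\end{enumerate}
\end{theorem}

We also use a simple fact. A connected set of diameter at least $m$ contains, through each of its sites, a connected subset of diameter exactly $m$. To find it, grow a connected set one site at a time.

\subsection{Stability}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
We verify~\eqref{eq:close} with $\gamma=a+\omega$ and $\ell=2m$. Fix a window with $u-s\ge\ell$. For curves $c\ll c'$, we claim:
\begin{itemize}
\item[(a)] a foreground cluster of $\{Y\le c\}$ that is not contained in $\{g\le c'\}$ has diameter less than $m$;
\item[(b)] a background cluster of $\{Y\le c'\}$ that meets $\{g\le c\}$ has diameter less than $m$.
\end{itemize}
For (a), take $v$ in the cluster with $g(v)>c'(v)$. Every site $w$ of the cluster within distance $m$ of $v$ is low, because
\[
Y(w)\le c(w)\le c'(v)-\gamma<g(v)-a-\omega\le g(w)-a .
\]
If the cluster had diameter at least $m$, it would contain a connected set of low sites of diameter $m$. For (b), take $v$ in the cluster with $g(v)\le c(v)$. Every site $w$ of the cluster within distance $m$ of $v$ satisfies $Y(w)>c'(w)\ge g(v)+\gamma\ge g(w)+a$, and the same argument applies. In particular, the clusters in (a) and (b) are not spanning.

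Now let $b\ll b'\le e'\ll e$.

\emph{First inequality.} Delete all non-spanning foreground clusters from $\{Y\le b\}$, and add to $\{Y\le e\}$ all its non-spanning background clusters. By Proposition~\ref{prop:moves}(1) and (3), $\rho$ is unchanged. By (a), the first set now lies in $\{g\le b'\}$. By (b), the second now contains $\{g\le e'\}$. So~\eqref{eq:mono} gives $\rho^Y(b,e)\le\rho^g(b',e')$.

\emph{Second inequality.} Put $A=\{Y\le b'\}$, $B=\{Y\le e'\}$, $A_0=\{g\le b\}$ and $B_0=\{g\le e\}$. Let $H$ be the union of the background clusters of $A$ that meet $A_0$, so that $A_0\subseteq A\cup H$. Let $S$ be the union of the foreground clusters of $B$ that are not contained in $B_0$.

Every site $w$ within distance $2m$ of a site $v\in A_0$ lies in $B_0$, since $g(w)\le b(v)+\gamma\le e(w)$. By (b), every site of $H$ is within $m-1$ of $A_0$. By (a), every site of $S$ is within $m-1$ of $\Omega\setminus B_0$. Hence $H\subseteq B_0$, and $S$ is at distance at least $3$ from $A_0\cup H$. It follows that $S$ is a union of foreground clusters of $B\cup H$ disjoint from $A_0$, and that $(B\cup H)\setminus S\subseteq B_0$. Using~\eqref{eq:mono} and Proposition~\ref{prop:moves}(4) and (2), we obtain
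\begin{align*}
\rho(A,B)&\ge\rho(A,B\cup H)=\rho(A\cup H,B\cup H)\\
&\ge\rho(A_0,B\cup H)=\rho\big(A_0,(B\cup H)\setminus S\big)\ge\rho(A_0,B_0).
\end{align*}
Proposition~\ref{prop:curves} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outliers}]
By Theorem~\ref{thm:perc}(1) and a union bound, the hypothesis of Theorem~\ref{thm:stab} fails with probability at most $2N^De^{-cm}$. Take $m=\lceil (D+3)c^{-1}\log N\rceil$.
\end{proof}

\subsection{The limit}\label{sec:limitproof}

In this subsection, \emph{cluster} means component for face adjacency. We drop the subscript $N$ from $Y_N$ and $g_N$.

\begin{proposition}\label{prop:compare}
Let $\Phi,\xi,Y,g$ be as in Theorem~\ref{thm:limit}, with $\pi=p_c$. Fix a finite $R$ and $0<\gamma\le1$, and put $m=\lfloor\sqrt N\rfloor$ and $\ell=3m$. Almost surely, the following holds for all large $N$. For every window with $u-s\ge\ell$, and all curves $b\ll b'\le e'\ll e$ with values in $[-R-2,R+2]$,
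\begin{align}
\nu(\{Y\le b\},\{Y\le e\})&\le\nu(\{g\le b'\},\{g\le e'\}),\label{eq:up}\\
\nu(\{g\le b\},\{g\le e\})&\le\nu(\{Y\le b'\},\{Y\le e'\}).\label{eq:down}
\end{align}
The same inequalities hold for $\nu^\circ$.
\end{proposition}

\begin{proof}
\emph{The good event.} By compactness and monotonicity, there is $a_1\ge\theta$ with $\Phi(z,a_1)>R+2$ for all $z$. Choose $0<\kappa\le1$ such that
\begin{equation}\label{eq:unif}
|\Phi(z,a)-\Phi(z',a')|\le\gamma\quad\text{if }\|z-z'\|\le\kappa,\ |a-a'|\le\kappa,\ a,a'\in[\theta-1,a_1+1].
\end{equation}
Take $N$ so large that $\ell\le\kappa N$ and $\ell<N$. Put $\Xi_a=\{v:\xi_v\le a\}$. Let $\mathcal A$ be the finite set of numbers $\theta+\kappa,\theta+2\kappa,\dots$ that are at most $a_1+1$. The set $\Xi_{\theta-\kappa}$ is subcritical, and $\Xi_a$ is supercritical for every $a\in\mathcal A$. By Theorem~\ref{thm:perc}, the following statements hold except with probability $O(N^De^{-cm})$.
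\begin{itemize}
\item[(S)] Every cluster of $\Xi_{\theta-\kappa}$ has diameter less than $m$.
\item[(U)] For every $a\in\mathcal A$ and every cube $\Lambda\subseteq[N]^D$ of diameter $m$ or $3m$, the set $\Xi_a\cap\Lambda$ has exactly one cluster of diameter at least $m$, and it meets every face of $\Lambda$.
\end{itemize}
By the Borel--Cantelli lemma, almost surely they hold for all large $N$. The rest of the proof is deterministic.

Fix a window $\Omega$ with $u-s\ge\ell$. Every subset of $\Omega$ of diameter at most $3m$ lies in a cube of diameter $3m$ inside $\Omega$. For each $v\in\Omega$, choose a cube $\Lambda_v\subseteq\Omega$ of diameter $m$ containing $v$. Let $G_v$ be the cluster of $\Xi_{\theta+\kappa}\cap\Lambda_v$ given by (U). If $v$ lies on a face of $\Omega$, then $G_v$ meets that face. In the next three steps, $c\ll c'$ are curves with values in $[-R-2,R+2]$.

\emph{Step 1. Every cluster of $\{Y\le c\}$ of diameter at least $m$ lies in $\{g\le c'\}$.} Suppose that it contains a site $v$ with $g(v)>c'(v)$. For each site $w$ of the cluster within distance $m$ of $v$, \eqref{eq:unif} gives
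\[
Y(w)\le c'(v)-\gamma<g(v)-\gamma\le\Phi(w/N,\theta-\kappa).
\]
So $w\in\Xi_{\theta-\kappa}$. These sites include a connected set of diameter $m$, contrary to (S).

\emph{Step 2. For each cluster $C$ of $\{g\le c\}$, all sets $G_v$ with $v\in C$ lie in one cluster $\widehat C$ of $\{Y\le c'\}$.} Let $v\in C$, and let $\Lambda\subseteq\Omega$ be a cube of diameter at most $3m$ containing $v$. Every $w\in\Xi_{\theta+\kappa}\cap\Lambda$ satisfies $Y(w)\le g(v)+\gamma\le c'(w)$. Thus
\begin{equation}\label{eq:incl}
\Xi_{\theta+\kappa}\cap\Lambda\subseteq\{Y\le c'\}.
\end{equation}
In particular, $G_v\subseteq\{Y\le c'\}$. If $v,v'\in C$ are adjacent, then $\Lambda_v\cup\Lambda_{v'}$ has diameter at most $2m+1$, so it lies in such a cube $\Lambda$ of diameter $3m$. By (U), the sets $G_v$ and $G_{v'}$ are joined within $\Xi_{\theta+\kappa}\cap\Lambda$. This proves the claim. Note that $\widehat C$ meets every face of $\Omega$ that $C$ meets.

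\emph{Step 3. Let $c'\ll c''$, and let $v$ lie in a cluster of $\{Y\le c\}$ of diameter at least $m$. Then $v$ and $G_v$ lie in one cluster of $\{Y\le c''\}$.} Choose a connected set $P\subseteq\{Y\le c\}$ of diameter $m$ containing $v$. Choose a cube $\Lambda\subseteq\Omega$ of diameter $3m$ containing $P\cup\Lambda_v$. On $P$ we have $Y\le R+2$, and hence $\xi<a_1$. So there is a least $a\in\mathcal A$ with $P\subseteq\Xi_a$. By (U), the sets $P$ and $G_v$ are joined within $\Xi_a\cap\Lambda$. It remains to show that $\Xi_a\cap\Lambda\subseteq\{Y\le c''\}$.

Suppose first that $a=\theta+\kappa$. Step 1 gives $g(v)\le c'(v)$, so we may apply~\eqref{eq:incl} to the pair $c'\ll c''$. Otherwise, some $w\in P$ has $\xi_w>a-\kappa$. Then every $w'\in\Xi_a\cap\Lambda$ satisfies
\[
Y(w')\le\Phi(w'/N,a)\le\Phi(w/N,a-\kappa)+\gamma\le Y(w)+\gamma\le c'(w')\le c''(w').
\]

\emph{Proof of~\eqref{eq:up}.} Let $B$ be a cluster of $\{Y\le e\}$ containing a spanning cluster $A$ of $\{Y\le b\}$. Spanning clusters have diameter at least $m$. By Step 1, $A$ lies in a spanning cluster of $\{g\le b'\}$, and hence in a cluster $C$ of $\{g\le e'\}$. Form $\widehat C$ by Step 2 for the pair $e'\ll e$. For $v\in A$, Step 3 with $b\ll b'\ll e$ gives $G_v\subseteq B$. Therefore $\widehat C=B$. So different clusters $B$ give different clusters $C$. If $B$ avoids the border, then so does $C$.

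\emph{Proof of~\eqref{eq:down}.} Let $C$ be a cluster of $\{g\le e\}$ containing a spanning cluster $E$ of $\{g\le b\}$. By Step 2, $\widehat E$ is a spanning cluster of $\{Y\le b'\}$. It lies in a cluster $B$ of $\{Y\le e'\}$, and $B\subseteq\{g\le e\}$ by Step 1. Take $v\in E$. The cube $\Lambda_v$ lies in $\{g\le e\}$ by~\eqref{eq:unif}, and it contains both $v$ and $G_v\subseteq B$. Therefore $B\subseteq C$. So different clusters $C$ give different clusters $B$. If $C$ avoids the border, then so does $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Fix $0<\gamma\le1$, and let $\ell=3\lfloor\sqrt N\rfloor$. In case (1), Propositions~\ref{prop:count}(1) and~\ref{prop:compare} give~\eqref{eq:close}, almost surely for all large $N$.

In case (2), Proposition~\ref{prop:count}(2) gives
\[
\rho^Y(b,e)=\nu^\circ(\{-Y<-e\},\{-Y<-b\}),
\]
and likewise for $g$ and for $b',e'$. The videos $-Y$ and $-g$ arise from the function $-\Phi(z,-a)$ and the noise $-\xi$, whose unique $p_c$-quantile is $-\theta$. Moreover, $-e\ll-e'\le-b'\ll-b$. There are finitely many sites, so lowering these four curves by one sufficiently small constant turns the strict sublevel sets into non-strict ones. Proposition~\ref{prop:compare} for $\nu^\circ$ then gives~\eqref{eq:close}.

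In both cases, Proposition~\ref{prop:curves} yields $\limsup_N d_R(Y_N,g_N)\le\gamma$ almost surely. Let $\gamma\to0$ along a sequence.
\end{proof}

\section{Examples}\label{sec:examples}

For ordinary videos, $D=3$. The numerical values $p_c\approx0.3116$ and $p_c^*\approx0.0976$ (see~\cite{KuM}) are used only for illustration.

\subsection{Noise models}

\textbf{Additive noise.} Let $f$ be continuous, and let $\xi$ have a continuous, strictly increasing distribution function $F$. Theorem~\ref{thm:limit} gives the shifts stated in the introduction. For $d=2$ and centered Gaussian noise of standard deviation $\sigma$, they are about $-0.49\sigma$ in degree $0$ and $+0.49\sigma$ in degree $1$.

For an arbitrary degree and either construction, put $\theta^-=F^{-1}(p_{\rm fg})$ and $\theta^+=F^{-1}(1-p_{\rm bg})$. Apply Corollary~\ref{cor:outliers} to $f+(\theta^-+\theta^+)/2$, with any $a>|\theta^+-\theta^-|/2$. It shows that $\limsup d_\infty\le|\theta^+-\theta^-|/2$ almost surely.

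\textbf{Outliers.} Let $f$ be Lipschitz. Select sites independently with a fixed probability below $p_c^*$, and let an adversary assign arbitrary values to them. Corollary~\ref{cor:outliers} with $a=0$ gives error $O(\log N/N)$ in every degree.

For the V-construction, the threshold $p_{\rm fg}=p_c$ in the corollary cannot be raised. Let $\xi=-\Delta$ with probability $p>p_c$, and $\xi=0$ otherwise. By Theorem~\ref{thm:limit}, the degree $0$ ranks approach those of $f-\Delta$. These stay away from the ranks of $f$ if, for example, $f$ is constant in time with two separate wells and $\Delta$ is large.

\textbf{Point clouds.} Let $h>0$ be a continuous time-varying density. Suppose that each site $v$ independently receives sample points from a Poisson process of rate $h(v/N)$, indexed by a sample-size parameter. Let $Y(v)$ be the logarithm of the first arrival. The sublevel set at level $r$ consists of the pixels hit by a Poisson sample of intensity $e^rh$. Here $Y=-\log h+\xi$, where $e^\xi$ is a standard exponential variable. In the two cases of Theorem~\ref{thm:limit}, the ranks approach those of $-\log h+\log(-\log(1-\pi))$. They recover the superlevel filtration of the density from a bounded expected number of points per pixel.

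\subsection{Comparison with individual frames}

The module of the zero video is zero. The next statement shows that the barcodes of individual frames stay far from it, both for Gaussian noise and for sparse outliers of both signs. It also shows that the order $\log N/N$ in Corollary~\ref{cor:outliers} is attained.

\begin{proposition}\label{prop:snap}
Let $Y(v)=\xi_v$ be i.i.d., with $\PP(\xi\le-1)>0$ and $\PP(\xi>1)>0$. For either construction and $0\le k\le d-1$, there is $c>0$ such that the following hold with probability tending to $1$. The barcode of every frame has at least $cN^d$ bars containing $[-1,1]$, and $d_\infty(Y,0)\ge c\log N/N$.
\end{proposition}

\begin{proof}
Take $\lfloor N/5\rfloor^d$ disjoint blocks of pixels, each identified with $\{-2,\dots,2\}^d$. Call a block \emph{marked} in a frame if $\xi\le-1$ on $(\{-1,0,1\}^{k+1}\setminus\{0\})\times\{0\}^{d-k-1}$ and $\xi>1$ on the rest of the block. These events are independent and have a fixed probability $\alpha\in(0,1)$. At all levels in $[-1,1]$, a marked block contains the same isolated subcomplex, which is homotopy equivalent to $S^k$. It therefore contributes a bar containing $[-1,1]$. The first claim follows from the Chernoff bound and a union bound over the frames.

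Let $n=\lfloor\log N/(2\log(1/\alpha))\rfloor$, so that $\alpha^n\ge N^{-1/2}$. With probability tending to $1$, some block is marked in all of the first $n$ frames. Then $M^Y$ has a nonzero constant summand over the rectangle $[1,n]\times[-1,1]$. This rectangle contains the $\epsilon$-thickening of its center for $\epsilon=(n-1)/(2N)$, which proves the second claim.
\end{proof}

\section{Conclusion}

For continuous signals with independent pixel noise, persistence in time does the work that is usually left to smoothing. In the two cases of Theorem~\ref{thm:limit}, quasi zigzag persistence of the raw data recovers the generalized ranks of a pointwise quantile of the observations, and percolation determines which quantile. In every degree it withstands a positive density of randomly placed outliers.

Two questions remain open. The first is the rate of convergence in Theorem~\ref{thm:limit}. The second is whether a single quantile also governs each degree $0<k<d-1$. There a feature sweeps out a surface in space-time, so we expect the answer to involve homological percolation~\cite{DKS} in place of connectivity.

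\appendix

\section{Proofs for Bands and Landscapes}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:landscape}]
Let $\epsilon$ be admissible in the definition of $d_R(Y,g)$. Suppose that $\delta\ge0$ and $\delta+\epsilon<\lambda^Y(\vp,n)$. Then $M^Y$ has rank at least $n$ over $W(\vp,\delta+\epsilon)$, so all columns of this worm lie in $[1,N]$. Hence $\delta\le1$, and the levels of $W(\vp,\delta)$ lie in $[-R,R]$. Since $W(\vp,\delta)^\epsilon\subseteq W(\vp,\delta+\epsilon)$,
\[
\rk^{M^g}(W(\vp,\delta))\ge\rk^{M^Y}(W(\vp,\delta)^\epsilon)\ge n .
\]
Thus $\lambda^g(\vp,n)\ge\lambda^Y(\vp,n)-\epsilon$. Exchanging $Y$ and $g$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curves}]
Put $\epsilon=\max\{\gamma,(\ell+2)/N\}$. Let $I$ be a band with levels in $[-R,R]$, first column $\sigma$ and last column $\tau$. By symmetry, it suffices to show that $\rk^{M^Y}(I^\epsilon)\le\rk^{M^g}(I)$. We may assume that all columns of $I^\epsilon$ lie in $[1,N]$, since otherwise the left side is zero.

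Take the window with $s=\lfloor\sigma\rfloor$ and $u=\lceil\tau\rceil+\ell$. Extend the notation by $I_j=I_\sigma$ for $j<\sigma$ and $I_j=I_\tau$ for $j>\tau$. Define curves by
\[
[b'_i,e'_i]=\bigcup_{|j-i|\le1/2}I_j,\qquad [b_i+\gamma,\,e_i-\gamma]=\bigcup_{|j-i|\le\ell+1/2}I_j .
\]
Then $b\ll b'\le e'\ll e$, and all values lie in $[-R-\gamma,R+\gamma]$. Every frame $i$ of the window is within $\ell+\frac12$ of $[\sigma,\tau]$. So each interval in the second union comes from an actual column of $I$ within $\ell+\frac12$ of $i$. Consequently,
\begin{equation}\label{eq:inside}
\{j\}\times[b_i,e_i]\subseteq I^\epsilon\qquad\text{for }s\le i\le u\text{ and }|j-i|\le1 .
\end{equation}
In particular, the window lies within the video. By~\eqref{eq:close}, it remains to prove two inequalities.

\emph{First, $\rk^{M^Y}(I^\epsilon)\le\rho^Y(b,e)$.} Let $x$ be a section of $M^Y$ over $I^\epsilon$, and put $\beta=\min\{b_i,b_{i+1}\}$. By~\eqref{eq:inside}, the points $(i,\beta)$, $(i+\frac12,\beta)$ and $(i+1,\beta)$ lie in $I^\epsilon$. So $x_{(i,b_i)}$ and $x_{(i+1,b_{i+1})}$ have the same image in $\rH_k(K_i(b_i)\cup K_{i+1}(b_{i+1}))$, namely the image of $x_{(i+1/2,\beta)}$. This defines a map $\Lim M^Y|_{I^\epsilon}\to\Lim Z(\{Y\le b\})$.

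The spaces of $Z(\{Y\le e\})$ map compatibly to those of $M^Y$ at the points $(i,e_i)$ and $(i+\frac12,\max\{e_i,e_{i+1}\})$, which lie in $I^\epsilon$. This defines a map $\Colim Z(\{Y\le e\})\to\Colim M^Y|_{I^\epsilon}$. Evaluation in column $s$ shows that the composite
\[
\Lim M^Y|_{I^\epsilon}\to\Lim Z(\{Y\le b\})\to\Colim Z(\{Y\le e\})\to\Colim M^Y|_{I^\epsilon}
\]
is the canonical map. The inequality follows.

\emph{Second, $\rho^g(b',e')\le\rk^{M^g}(I)$.} For $(j,r)\in I$, we have $b'_i\le r\le e'_i$ for every frame $i$ with $|i-j|\le\frac12$. Inclusions therefore give maps
\[
Z(\{g\le b'\})_j\to M^g(j,r)\to Z(\{g\le e'\})_j ,
\]
which are natural in $(j,r)\in I$. Hence the map defining $\rho^g(b',e')$ factors through $\Lim M^g|_I\to\Colim M^g|_I$.
\end{proof}

\end{document}
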